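# A Larger Energy Buffer Can Increase the Age of Information in Non-Terrestrial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study how the capacity of the energy buffer affects the Age of Information (AoI) of a ground source that probes for a satellite before each transmission. Energy arrivals and update attempts are Poisson, a probe costs one energy unit, and a payload costs $N\ge1$ further units. We show that enlarging the buffer can increase the time-average AoI, and we analyze this anomaly in three regimes. For a permanently available link, we find the exact attempt rate above which the anomaly occurs, and prove that no finite buffer holding two or more updates is optimal. For an intermittent link with exponential off periods, a buffer holding fewer than two updates strictly outperforms every larger buffer, provided that the harvesting rate avoids a discrete set and the attempt rate is high enough. In a large-payload limit with frequent, cheap probes, we prove that under the orbital contact law the AoI oscillates indefinitely around its infinite-buffer value as the capacity grows. With short contacts in this limit, an arbitrarily small relative increase in capacity can raise the AoI by more than 7.7%.

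**Index Terms—**Age of Information, energy harvesting, low Earth orbit satellites, channel probing, buffer sizing.

## I. Introduction

A remote sensor served by low Earth orbit (LEO) satellites can deliver an update only when it has both stored energy and a satellite in view. The energy buffer carries energy from the times at which it is harvested to the times at which it can be used. Its capacity is therefore a basic design parameter.

Zhao, Pappas, Jin, and Yang [1] recently modeled such a sensor. It attempts updates at Poisson times, pays one energy unit to probe the link, and pays $N$ more to transmit if a satellite answers. They express the time-average Age of Information (AoI) through matrix integrals and give a simpler mean-field approximation. We ask the following question about their model: *does a larger buffer always give fresher information?*

There are reasons to expect so. First, a larger buffer retains energy that would otherwise overflow. Second, an optimally controlled source can ignore storage that it does not need. Third, the mean-field approximation improves with every added unit of capacity (Remark 1).

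The answer is nevertheless negative. An update consumes $N+1$ units at once, so a full buffer leaves a remainder once it has paid for all the updates it can. That remainder sets the time of the following update. The capacity thus controls the spacing of updates, and a larger capacity can give a worse spacing. We call this the *buffer-size anomaly*, by analogy with Bélády's anomaly in paging [2].

### A. Related Work

Yates [3] showed that an energy-harvesting source can lower its AoI by delaying updates. Optimal policies for finite batteries were developed in [4]–[6], and optimal probing was studied in [7]. These works optimize the policy, so added capacity cannot hurt. Fixed policies with one energy unit per update were analyzed in [8].

Apart from [1], the closest work is [9], which treats a slotted system in which a transmission costs several units. It derives the stationary buffer law and observes that a one-transmission buffer suffices when the source transmits at every opportunity. The buffer law in our Appendix A is a continuous-time counterpart of the one in [9]. A random-access model with probing and an infinite buffer appears in [10].

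Other failures of monotonicity are known. The age of actuation can increase with an arrival rate [11], and maximizing throughput over a LEO link can give a poor AoI [12]. Queues with specially constructed dependent service times can lose throughput when their waiting room grows [13]. To our knowledge, earlier work does not show that the AoI of a generate-at-will source can increase with its energy capacity.

### B. Contributions

Our results cover three regimes.

- For a permanently available link, we give a necessary and sufficient condition for the anomaly. We also reduce the choice among all capacities to a comparison of two explicit numbers (Theorem 1).
- For an intermittent link and a high attempt rate, we show that the leading coefficient in the effect of added capacity is periodic in the capacity and sums to zero over a period. Outside a discrete set of harvesting rates, the optimal buffer therefore holds fewer than two updates once the attempt rate is high enough (Theorem 2). This holds for every $N\ge1$ and every satellite density.
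- In a large-payload limit with frequent, cheap probes, we show that any buffer has the same AoI as a suitably randomized buffer of fewer than two updates. For the orbital contact law, the anomaly then occurs at every density and recharge time (Theorem 3). With short contacts it can exceed 7.7% (Corollary 2).

## II. System Model

We use the model of [1], with a slightly wider class of contact laws.

### A. Network Configuration

The link state $S(t)\in\{0,1\}$ is a stationary alternating renewal process. Off periods are exponential with rate $\lambda$, which is denoted $\lambda_{\rm os}$ in [1] and is proportional to the satellite density. On periods, or *contacts*, are distributed as a random variable $T$. We assume throughout that $T$ has a density and that $\sup_t\mathbb E[T-t\mid T>t]<\infty$. The on probability is $p=\lambda\mathbb E[T]/(1+\lambda\mathbb E[T])$.

These assumptions cover exponential contacts and the *orbital law* of [1, Lemma 1], whose density is

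$$f(t)=\frac{\omega\cos\varphi\,\tan(\omega t/2)}{2\varphi\sqrt{\sin^2\varphi-\sin^2(\omega t/2)}},\qquad 0\le t<T_{\max}=\frac{2\varphi}{\omega}.\tag{1}$$

Here $\varphi\in(0,\pi/2)$ is the angular radius of the visibility region and $\omega$ is the relative angular velocity. In Section III-A we also consider the permanent link $S\equiv1$, which idealizes a dense constellation.

### B. Packet Transmissions

Energy units arrive as a Poisson process of rate $\xi$, and attempts occur as a Poisson process of rate $\mu$. These two processes and the link are independent. We write

$$K=N+1\ge2$$

for the total cost of an update.

The buffer has integer capacity $B\ge K$ and level $E(t)$. A unit that finds the buffer full is lost. An attempt does nothing if $E<K$. If $E\ge K$, it consumes one unit when the link is off, and it consumes $K$ units and delivers a fresh update when the link is on.

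### C. Performance Metric

Let $\Delta(t)$ be the time since the last update. The AoI in [1] also includes a constant propagation delay, which we omit. A run of $B$ arrivals without an attempt fills the buffer from any level, so the system has a unique stationary version, which is ergodic. Hence

$$\bar\Delta(B)=\lim_{t\to\infty}\frac1t\int_0^t\Delta(s)\,ds=\mathbb E[\Delta(0)].\tag{2}$$

We call a finite capacity $B$ *optimal* if $\bar\Delta(B)\le\bar\Delta(B')$ for all $B'\ge K$, with the other parameters fixed.

## III. Analysis of the Buffer-Size Anomaly

We first solve the permanent link exactly. We then treat the intermittent link at high attempt rates, and finally in a limit where the buffer fills between contacts.

### A. The Permanently Available Link

Let $a=\mu/\xi$, and let $\beta_B$ be the stationary probability that a buffer of capacity $B$ is full.

**Lemma 1.** *If $S\equiv1$, then*

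$$\bar\Delta(B+1)-\bar\Delta(B)=\begin{cases}a\beta_{B+1}\left[\bar\Delta(B)-\dfrac1\mu-\dfrac{2K-B}{\xi}\right],&K\le B<2K,\\[2ex] a\dfrac{\beta_{B+1}}{\beta_{B-K}}\left[\bar\Delta(B)-\bar\Delta(B-K)\right],&B\ge2K.\end{cases}\tag{3}$$

*For $0\le m\le K$,*

$$\xi\bar\Delta(K+m)=\frac{K+1}2+\frac1{Ka^2}+\frac{N/2-m-1/(Ka^2)}{1+aK(1+a)^m}.\tag{4}$$

*The limit $\bar\Delta(\infty)=\lim_{B\to\infty}\bar\Delta(B)$ equals $1/\mu$ if $aK\le1$. Otherwise, with $z\in(0,1)$ the root of $a\sum_{j=1}^Kz^j=1$,*

$$\xi\bar\Delta(\infty)=\frac{K+1}2+\frac1{Ka^2}-\frac{(aK-1)z^K}{Ka^2(1-z^K)}.\tag{5}$$

*Proof:* See Appendix A.

The first line of (3) explains the anomaly. After an update from a full buffer, the mean gap to the next update is $1/\mu+(2K-B)/\xi$. One more stored unit shortens this gap, which helps only if the gap is longer than the average age. A similar comparison determines the full-battery threshold of the optimal policy in [5].

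**Theorem 1.** *Let $S\equiv1$, and let $a_N$ be the unique positive root of*

$$(1+a)^N\left(1-Ka+\tfrac12KNa^2\right)=1.\tag{6}$$

1. *$\bar\Delta$ is nonincreasing in $B$ if and only if $a\le a_N$. If $a>a_N$, then $\bar\Delta(2K)>\bar\Delta(2K-1)$.*
2. *No finite $B\ge2K$ is optimal. Let $B^\circ$ be the smallest $B\ge K$ with $\bar\Delta(B)\ge1/\mu+(2K-B)/\xi$. Then $3K/2\le B^\circ\le2K$, and*
$$\inf_B\bar\Delta(B)=\min\{\bar\Delta(B^\circ),\bar\Delta(\infty)\}.$$
3. *For all sufficiently large $a$, the unique optimal capacity is $\lceil3K/2\rceil$.*

*Proof:* See Appendix A.

For $N=1$, (6) reduces to $a^2-a-1=0$, so $a_1$ is the golden ratio. At $a=1/K$, the left side of (6) equals $(1+1/K)^NN/(2K)$, which increases with $N$ and exceeds one at $N=8$. Thus, for $N\ge8$, the anomaly is present throughout the energy-limited regime $\mu K\ge\xi$.

**Remark 1.** The mean-field approximation of [1] is the AoI of an unconstrained source with attempt rate $\mu P_E$, where $P_E=\mathbb P(E\ge K)$ in a chain whose probes succeed independently with probability $p$. The cut equations of that chain show, as in Appendix A, that $W=P_E/\mathbb P(E=B)$ increases with $B$. Energy balance gives $P_E=W/(1+a(1+Np)W)$. With the exact stationary law of that chain, the approximation is therefore decreasing in $B$ and cannot show the anomaly.

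### B. The Intermittent Link with Frequent Attempts

As $\mu\to\infty$, the source approaches a *greedy source*, which probes as soon as its level reaches $K$. Let $G(t)\in\{0,\dots,N\}$ be the stationary level of the greedy source.

For $0\le r\le N$, let $\Delta^{(r)}(t)$ be the age of a greedy source started at time $0$ with age $0$ and level $r$. All these sources share the same arrivals and link. Set $\Delta^{(K)}=\Delta^{(0)}$, and define

$$\Gamma_r=\int_0^\infty\left(\Delta^{(r+1)}(t)-\Delta^{(r)}(t)\right)dt,\qquad\gamma_r=\xi\,\mathbb E\left[\Gamma_r;\,G(0)=N,\,S(0)=1\right].\tag{7}$$

The integrand eventually vanishes, because $N$ consecutive arrivals in the off state bring every greedy source to level $N$.

**Lemma 2.** *Fix the link, $N$, $\xi$, and $B\ge K$, and let $r=B\bmod K$. Then*

$$\lim_{\mu\to\infty}\ \sup_{B'>B}\left|\left(\frac\mu\xi\right)^{B-N}\left(\bar\Delta(B')-\bar\Delta(B)\right)-\gamma_r\right|=0.\tag{8}$$

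*Moreover, $\gamma_0+\dots+\gamma_N=0$.*

*Proof:* See Appendix B.

Hence some coefficient is positive unless all of them vanish. The next lemma restricts that possibility. Put

$$\kappa=\frac{N(N+1)p}{2(1+Np)}.\tag{9}$$

**Lemma 3.** *Each $\gamma_r$ is a real-analytic function of $\xi\in(0,\infty)$, and*

$$\lim_{\xi\to0}\xi\gamma_r=\frac1{1+Np}\begin{cases}p(\kappa-N+r),&r<N,\\ \kappa,&r=N.\end{cases}\tag{10}$$

*If contacts are exponential, then $\gamma_N>0$ for every $\xi$.*

*Proof:* See Appendix C.

**Theorem 2.** *Fix $N\ge1$, $\lambda>0$, and the contact law. There is a set $\Xi\subset(0,\infty)$, with no accumulation point in $[0,\infty)$, such that each $\xi\notin\Xi$ has a residue $r\in\{0,\dots,N\}$ with the following property. For every $B\ge K$ with $B\equiv r\pmod K$, and all $\mu$ above a threshold depending on $B$ and the fixed parameters,*

$$\bar\Delta(B)<\inf_{B'>B}\bar\Delta(B').$$

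*In particular, for $\xi\notin\Xi$ and all sufficiently large $\mu$, an optimal capacity exists and every optimal capacity is less than $2K$. For exponential contacts, one can take $\Xi=\emptyset$ and $r=N$.*

*Proof:* Let $\Xi$ be the zero set of $\gamma_N$. By Lemma 3, $\gamma_N$ is analytic and is positive for small $\xi$, so $\Xi$ has no accumulation point in $[0,\infty)$. If $\xi\notin\Xi$, the coefficients sum to zero and are not all zero, so some $\gamma_r$ is positive. The inequality follows from (8). Taking $B=K+r$ gives the statement on optimal capacities. The exponential case is the last assertion of Lemma 3. ∎

When harvesting is slow, the optimum depends on the link only through $p$.

**Corollary 1.** *Suppose that $\kappa$ is not an integer. For every sufficiently small $\xi$, and all $\mu$ above a threshold depending on $\xi$, the unique optimal capacity is*

$$B^*=2(N+1)-\left\lceil\frac{N(N+1)p}{2(1+Np)}\right\rceil.$$

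*Proof:* Let $r^*=K-\lceil\kappa\rceil$. For small $\xi$, (10) gives $\gamma_r<0$ for $r<r^*$ and $\gamma_{r^*}>0$. Apply (8) to $B=K,\dots,K+r^*$. ∎

### C. The Large-Payload Limit

The differences in (8) are small, because rapid probing keeps the buffer from filling. A larger effect arises when probes are frequent but use a negligible share of the harvest. We fix the link and a recharge time $\tau>0$, and let

$$K\to\infty,\qquad\xi=K/\tau,\qquad\mu\to\infty,\qquad\mu/K\to0,\qquad B/K\to b\in[1,\infty).\tag{11}$$

Thus $b$ is the capacity measured in updates.

Suppose that a contact begins at time $0$, and let $0<d\le\tau$. Let $J(d)$ be the first of the times $d,d+\tau,d+2\tau,\dots$ at which the link is off. Write $j(d)=\mathbb E[J(d)]$ and $q(d)=\mathbb P(J(d)=d)$, and define

$$C(d)=\frac{d^2}2+\frac{\tau(j(d)-d)}2+\frac{\tau-(\tau-d)q(d)}\lambda+\frac1{\lambda^2},\qquad L(d)=j(d)+\frac1\lambda.\tag{12}$$

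With $X$ exponential of rate $\lambda$, set, for $1\le b\le\infty$,

$$U_b=\min\{(b-1)\tau,X\}\bmod\tau,\qquad\Phi(b)=\frac{\mathbb E[C(\tau-U_b)]}{\mathbb E[L(\tau-U_b)]}.\tag{13}$$

**Lemma 4.** *Under (11), $\bar\Delta(B)\to\Phi(b)$.*

*Proof:* See Appendix D.

**Theorem 3.** *Let $\lambda,\tau>0$.*

1. *For every contact law, $\Phi(\infty)$ is a weighted mean of the values $\Phi(b)$, $1<b<2$. For $1\le b<2$ and integers $n\ge1$,*
$$\Phi(b+n)-\Phi(\infty)=c_n(b)\left(\Phi(b)-\Phi(\infty)\right),\tag{14}$$
*where $0<c_n(b)<1$ and $c_n(b)=O(e^{-n\lambda\tau})$. Hence $\inf_{b\ge1}\Phi(b)=\inf_{1\le b<2}\Phi(b)$.*
2. *For the orbital law (1), $\Phi-\Phi(\infty)$ takes both signs on every interval $[n,n+1)$, $n\ge1$. Moreover, some $b^*\in(1,2)$ satisfies $\Phi(b^*)<\inf_{b\ge2}\Phi(b)$.*

*Proof:* See Appendix E.

For short contacts, the size of the anomaly can be computed explicitly.

**Corollary 2.** *Let $\epsilon>0$ and $R<1+\frac1{e(e+2)}=1.0779\ldots$. There are finite parameters of the orbital model and capacities $B<B'\le(1+\epsilon)B$ such that $\bar\Delta(B')>R\,\bar\Delta(B)$.*

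*Proof:* Let $\varphi\to0$ with $\lambda$ and $\tau$ fixed. For $d>T_{\max}$ we have $1-q(d)\le\lambda T_{\max}$, so $q(d)\to1$. Also, $J(d)$ is at most $\tau$ plus the starting time of the first off period longer than $\tau$. Its second moment is therefore uniformly bounded, and $j(d)\to d$. By bounded convergence, with $D=\tau-U_b$,

$$\Phi(b)\to\Phi_0(b)=\frac1\lambda+\frac{\mathbb E[D^2]}{2(\mathbb E[D]+1/\lambda)}.\tag{15}$$

Take $\lambda\tau=1$ and measure time in units of $\tau$. As $b\uparrow2$, $D\to(1-X)^+$, whose first two moments are $1/e$ and $1-2/e$. At $b=2$, the mass $1/e$ at $D=0$ moves to $D=1$, and the moments become $2/e$ and $1-1/e$. Hence

$$\Phi_0(2^-)=\frac{3e}{2(e+1)},\qquad\Phi_0(2)=\frac{3(e+1)}{2(e+2)},\qquad\frac{\Phi_0(2)}{\Phi_0(2^-)}=1+\frac1{e(e+2)}.$$

Choose $b<2$ close to $2$, and then $\varphi$ small. Apply Lemma 4 with $B=\lfloor bK\rfloor$, $B'=2K$, and $K$ large. ∎

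## IV. Numerical Results and Discussions

The values in this section are evaluations of the closed forms above.

Table I treats the permanent link with $N=10$, $\mu=0.2\ \mathrm s^{-1}$, and $\xi=0.5\ \mathrm s^{-1}$, which are source parameters used in [1]. Here $B^\circ=18$ and $\bar\Delta(18)<\bar\Delta(\infty)$. By Theorem 1, a buffer of 18 units is optimal. The anomaly is small in this case: the AoI rises by about 0.3% from $B=18$ to $B=22$.

**Table I.** AoI on the permanent link, from (4) and (5).

| $B$ | 11 | 14 | 17 | 18 | 22 | $\infty$ |
|---|---|---|---|---|---|---|
| $\bar\Delta$ (s) | 14.778 | 13.355 | 13.044 | 13.028 | 13.063 | 13.030 |

Table II shows the large-payload limit with short contacts and $\lambda\tau=1$. A full two-update buffer sends two nearly simultaneous updates and enters the off period empty. A slightly smaller buffer cannot pay for the second update, so it is almost ready when the next satellite arrives. Even the infinite buffer has an AoI about 3% higher than this smaller one.

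**Table II.** AoI with short contacts, from (15).

| $b$ | 1 | 1.5 | $2^-$ | 2 | 2.5 | $3^-$ | 3 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\lambda\Phi_0$ | 1.250 | 1.122 | 1.097 | 1.182 | 1.129 | 1.120 | 1.152 | 1.132 |

A device with a large battery can obtain the AoI of any smaller capacity by capping the energy counter that the protocol uses.

## V. Conclusion

We showed that the AoI of a probe-before-transmission source need not decrease with its energy capacity. In each of the three regimes analyzed, the search for the best finite buffer can be confined to buffers that hold fewer than two updates.

Two questions remain open. We have not proved this two-update rule for intermittent links at arbitrary finite parameters. We also do not know whether the ratio in Corollary 2 is the largest possible.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $m=B-K$, and let $\pi$ be the stationary law of $E$. In a stationary point process, the time since the last point and the time until the next have the same mean. From level $e$, the next update requires $(K-e)^+$ arrivals and then one attempt. Hence

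$$\bar\Delta(B)=\frac1\mu+\frac{H_m}\xi,\qquad H_m=\mathbb E[(K-E)^+].$$

Define $w_y=0$ for $y<0$, $w_0=1$, and $w_y=a\sum_{j=1}^Kw_{y-j}$ for $y\ge1$. Let $W_m=\sum_{y\le m}w_y$. Equating the flows across each cut between adjacent levels gives

$$\pi(B-y)=\beta_Bw_y\quad(0\le y\le m),\qquad\pi(e)=a\beta_B\sum_{i=0}^ew_{m-i}\quad(0\le e<K).$$

Put $Z_m=1/\beta_B$, $M_m=Z_mH_m$, and $g_i=(K-i)^+$. Summation gives

$$Z_m=\sum_{i\ge0}w_{m-i}(1+ag_i),\qquad M_m=\sum_{i\ge0}w_{m-i}\,\frac{ag_i(g_i+1)}2.$$

For a constant $c$, let $V_m=M_m-cZ_m$ and $k_i=ag_i(g_i+1)/2-c(1+ag_i)$, with $V_m=0$ for $m<0$. The recursion for $w$ gives $V_m=k_m+a\sum_{j=1}^KV_{m-j}$ for $m\ge0$. Subtracting consecutive equations yields

$$V_{m+1}=(1+a)V_m-aV_{m-K}+a(c-K+m)\mathbf 1\{m<K\}.\tag{16}$$

Choose $c=H_m$, so that $V_m=0$. Then

$$Z_{m+1}(H_{m+1}-H_m)=\begin{cases}a(H_m-K+m),&m<K,\\ aZ_{m-K}(H_m-H_{m-K}),&m\ge K,\end{cases}\tag{17}$$

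which is (3).

The energy balance $\xi(1-\beta_B)=\mu K\beta_BW_m$ gives $Z_m=1+aKW_m$. Therefore

$$H_m=\frac{a\sum_{j=1}^K(K+1-j)(W_m-W_{m-j})}{1+aKW_m}<\frac{K+1}2.\tag{18}$$

For $0\le m\le K$, we have $W_m=(1+a)^m$. Solving (16) with $c=0$ and $M_0=aK(K+1)/2$ gives, in the same range,

$$M_m=K-m-\frac1a+(1+a)^m\left(\frac{aK(K+1)}2-K+\frac1a\right).\tag{19}$$

Dividing by $Z_m$ proves (4).

Let $z$ be the positive root of $a\sum_{j=1}^Kz^j=1$. By the discrete renewal theorem, $w_yz^y$ has a positive limit. If $aK\le1$, then $z\ge1$ and $W_{m-j}/W_m\to1$, so $H_m\to0$. If $aK>1$, then $W_m\to\infty$ and $W_{m-j}/W_m\to z^j$, so

$$H_m\to\frac1K\sum_{j=1}^K(K+1-j)(1-z^j)=\frac{K+1}2-\left(1-\frac1{aK}\right)\frac z{1-z}.$$

Substituting $z/(1-z)=1/(a(1-z^K))$ proves (5). ∎

*Proof of Theorem 1.* Let $\delta_m=H_{m+1}-H_m$. By (17) and (18), $\delta_0<0$. If $m<K-1$ and $\delta_m\ge0$, then $H_{m+1}\ge H_m\ge K-m$, so $\delta_{m+1}>0$. Thus $\delta_0,\dots,\delta_{K-1}$ are all nonpositive exactly when $\delta_{K-1}\le0$, that is, when $H_N\le1$. In that case, induction with the second line of (17) gives $\delta_m\le0$ for every $m$.

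Let $P(a)$ be the left side of (6). By (19), $Z_N(H_N-1)=(P(a)-1)/a$. Moreover, $P(0)=1$ and

$$P'(a)=(1+a)^{N-1}\left(-1-Ka+\tfrac12KN(N+2)a^2\right).$$

So $P$ first decreases and then increases to infinity. This proves the uniqueness of $a_N$ and part 1.

Suppose that some $m\ge K$ minimizes $H$. The left side of (17) is then nonnegative and the right side is nonpositive, so $m+1$ and $m-K$ are also minimizers. Iterating makes every index a minimizer, which contradicts $\delta_0<0$. Hence the infimum of $H$ is either attained below $K$ or equal to the limit of $H$. By the sign pattern above, the minimum over $0\le m\le K$ is attained at $m^\circ=B^\circ-K$. Finally, $K-m^\circ\le H_{m^\circ}<(K+1)/2$ gives $m^\circ\ge K/2$. This proves part 2.

For part 3, let $m=\lceil K/2\rceil\le K-1$. As $a\to\infty$, $H_m\to(K+1)/2>K-m$. Thus $m^\circ=m$ and $\delta_m>0$ for large $a$. The last term of (4) is then negative and of exact order $a^{-m-1}$. The last term of (5) is $O(a^{-K-1})$, since $z<1/a$. Hence $\bar\Delta(B^\circ)<\bar\Delta(\infty)$ for large $a$, and part 2 completes the proof. ∎

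## Appendix B: Proof of Lemma 2

We use the idea of perturbation realization [14]: the effect of extra capacity is the overflow rate times the mean effect of one retained unit. Let $\varepsilon=\xi/\mu\le1/2$ and $n=B-N$. All sources below share the same link, arrivals, and attempts.

*Step 1: Coupling and moment bounds.* Split the attempts into a *marked* Poisson process of rate $2\xi$ and an independent unmarked one of rate $\mu-2\xi$. Let $Q$ be an M/M/1 queue whose customers are the energy arrivals and whose potential services are the marked attempts. The inequality $(E-N)^+\le Q$ is preserved at every event, whatever the capacity. It holds for the stationary versions, since a long enough run of attempts makes its left side zero.

Call $t$ a *reset* if $Q(t)=0$ and the link has been off throughout an interval that ends at $t$ and contains $N$ arrivals. During an off period the level cannot fall below $N$ after reaching it. So every source dominated by $Q$ has level exactly $N$ at a reset.

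Start two sources of capacity $B'>B$ at time $0$, with levels $B+1$ and $B$. Give both the age $\Delta(0)$ of the stationary source of capacity $B$. Let $\Gamma$ be the integral over $[0,\infty)$ of the first age minus the second.

Dominate both sources by a queue started from $n+1$. Let $\theta$ be the first time by which a reset, formed after time $0$, has been followed by an arrival and then a marked attempt within one contact. The levels agree from the reset onward, and the ages agree from $\theta$ onward. Hence

$$|\Gamma|\le\theta(\theta+\Delta(0)).\tag{20}$$

The time $\theta$ does not depend on $B'$ or on the unmarked attempts. Whenever the queue is empty, the required pattern has a fixed positive probability of completing within a fixed time, because residual contacts have bounded mean. After a failure, the queue empties again within a time with an exponential tail. Thus $\theta$ has an exponential tail.

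Similarly, any contact containing $K$ arrivals followed by a marked attempt contains an update. So $\Delta(0)$ has an exponential tail, uniformly in $\mu$. All moments of the bound in (20) are therefore bounded uniformly in $\mu$ and $B'$.

*Step 2: An exact identity.* Consider a hybrid source whose capacity changes from $B$ to $B'$ at time $s\le0$. For $s=0$, its age at time $0$ is that of the stationary $B$-source. If $s$ precedes a reset and a subsequent update before time $0$, its age at time $0$ is that of the stationary $B'$-source.

As $s$ varies, this age changes only when $s$ crosses an overflow epoch of the $B$-source. The change is the difference between keeping and losing that unit. Sum these changes and take expectations. The Campbell–Mecke formula for the Poisson arrivals [15] and stationarity give

$$\bar\Delta(B')-\bar\Delta(B)=\xi\,\mathbb E[\Gamma;\,E(0)=B].\tag{21}$$

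The sum is absolutely integrable, because (20) also bounds the integral of the absolute age difference.

*Step 3: The dominant way to fill the buffer.* Consider the last $n$ points before time $0$ in the superposition of arrivals and attempts. Let $-\sigma$ be the earliest of them, and let $A$ be the event that all $n$ are arrivals. Then $\mathbb P(A)=(\varepsilon/(1+\varepsilon))^n$.

Let $Q_\mu$ be the stationary M/M/1 queue served by all attempts. Both $A$ and $\{E(0)=B\}$ are contained in $\{Q_\mu(0)\ge n\}$, which has probability $\varepsilon^n$. Hence

$$\mathbb P(\{E(0)=B\}\setminus A)=O(\varepsilon^{n+1}).$$

By Hölder's inequality and Step 1, this event contributes $o(\varepsilon^n)$ to (21), uniformly in $B'$.

Let $E^-$ and $\Delta^-$ be the level and age just before $-\sigma$. On $A$, we have $E(0)=B$ exactly when $E^-\ge N$. The types of the superposed points are independent of one another and of their positions. Conditioning on $A$ therefore changes nothing before $-\sigma$ or after $0$, and

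$$\mathbb E[\Gamma;\,E(0)=B\mid A]=\mathbb E[\tilde\Gamma;\,E^-\ge N],\tag{22}$$

where $\tilde\Gamma$ is $\Gamma$ computed with initial age $\Delta^-+\sigma$. Since $\Delta^-$ has the law of $\Delta(0)$, the analogue of (20) shows that $\sup_{B'}|\tilde\Gamma|$ has bounded second moment.

*Step 4: The limit.* Keep the link, the arrivals, and the marked attempts fixed, and increase $\mu$ by adding unmarked attempts. Almost surely, $\sigma\to0$ and the attempts become dense. A bounded interval contains finitely many arrivals and link transitions, which are distinct from one another and from $0$.

From a reset before time $0$ onward, the source therefore eventually makes the same decisions on any bounded interval as the greedy source, with vanishing delays. In particular, $E^-=G(0)$ for large $\mu$. For the two sources started at time $0$, there are two cases.

- If $S(0)=0$, both fall to level $N$ before the next arrival or link transition. So $\tilde\Gamma=0$ for large $\mu$.
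- If $S(0)=1$, each sends at least one update in a vanishing time, and they are left at levels $(r+1)\bmod K$ and $r$. They then follow the corresponding greedy sources on $[0,\theta]$. So $\tilde\Gamma\to\Gamma_r$.

For large $\mu$, neither source overflows on $[0,\theta]$, so the convergence is uniform in $B'$. By uniform integrability, (22) tends to $\gamma_r/\xi$ uniformly in $B'$. With (21) and Step 3, this proves (8). Finally, $\sum_r\Gamma_r=0$ by telescoping. ∎

## Appendix C: Proof of Lemma 3

*Analyticity.* Let $F=\Gamma_r\mathbf 1\{G(0)=N,S(0)=1\}$. Explore the arrivals backward from $0$ until $N$ of them have been found in one off period. Explore them forward until $N$ arrivals in one off period have been followed by an arrival in a contact. Let $\ell$ be the length of the explored window and $\nu$ the number of arrivals in it.

The variable $F$ is determined by the link and the arrivals in this window, and $|F|\le\ell^2$. Both $\ell$ and $\nu$ have exponential tails, by geometric trials over successive periods. Given the link, the two endpoints are stopping times of independent Poisson processes, and they are finite at every rate. The Poisson likelihood ratio therefore gives

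$$\mathbb E_{\xi'}[F]=\mathbb E_\xi\left[F\,(\xi'/\xi)^\nu e^{-(\xi'-\xi)\ell}\right].$$

The exponential tails make the right side holomorphic in $\xi'$ near $\xi$. Hence $\gamma_r$ is real-analytic.

*Slow harvesting.* Measure time in units of $1/\xi$. In the original time scale, the renewal theorem and the bound on residual contacts give $\mathbb P(S(t)=1\mid S(s),s\le0)\to p$ as $t\to\infty$, uniformly in the history.

As $\xi\to0$, the link states at time $0$ and at any fixed finite set of arrivals therefore become independent Bernoulli($p$) variables, independent of the rescaled arrival times. Also, for small $\xi$, each arrival finds either link state with conditional probability bounded away from zero. The number of arrivals until $N$ consecutive off states are followed by an on state thus has a uniformly geometric tail. This gives uniform integrability, so $\xi\gamma_r$ tends to the value of $\mathbb E[F]$ in the independent model with unit arrival rate.

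In that model, let $Y_r$ be the time to the first update from level $r$. It is a sum of $N-r$ unit exponentials and an independent exponential of rate $p$. Subsequent gaps are independent copies of $Y_0$, and the average age is

$$\delta=\frac{\mathbb E[Y_0^2]}{2\mathbb E[Y_0]}=\frac1p+\kappa.$$

Put $v_r=\mathbb E[Y_r^2/2-\delta Y_r]$ and $v_K=v_0=0$. For each of the two sources in (7), integrate its age minus $\delta$ up to their first update after a run of $N$ off states. Every gap after the first contributes zero in mean, by Wald's identity. Hence

$$\mathbb E[\Gamma_r\mid G(0)=N,S(0)=1]=v_{r+1}-v_r.\tag{23}$$

Direct calculation gives

$$v_r=\frac{(N-r)(N-r+1)}2-\kappa\left(N-r+\frac1p\right).$$

So (23) equals $\kappa-N+r$ for $r<N$, and $\kappa/p$ for $r=N$. The conditioning event has probability $1/\mathbb E[Y_0]=p/(1+Np)$. This proves (10).

*Exponential contacts.* Here the updates of a greedy source are renewal epochs for every $\xi$. Thus (23) holds, with $Y_r$ now started from the on state and with $\delta=\mathbb E[Y_0^2]/(2\mathbb E[Y_0])$. For $r=N$, its right side is $\mathbb E[Y_N](\delta-\delta')$, where $\delta'=\mathbb E[Y_N^2]/(2\mathbb E[Y_N])$.

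The quantity $\delta'$ is the average age of a source that updates at every arrival during a contact. Those updates include all updates of the greedy source and, since $N\ge1$, a positive rate of others. Hence $\delta'<\delta$ and $\gamma_N>0$. ∎

## Appendix D: Proof of Lemma 4

Define a *fluid source* whose level $x$ grows at rate $1/\tau$ and is capped at $b$. Whenever the link is on and $x\ge1$, it updates and replaces $x$ by its fractional part.

*Convergence.* Condition on the link. Under (11), the following hold in probability on every bounded interval:

- The arrival counts divided by $K$ converge uniformly to elapsed time divided by $\tau$.
- The number of attempts is $o(K)$.
- The largest gap between attempts tends to zero.

Choose an off period longer than $b\tau$ that ends before time $0$. At its end, $E/K\to b$ from any initial level. We proceed by induction over the finitely many periods between then and time $0$.

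An off period of length $s$ takes a limiting level $x$ to $\min\{b,x+s/\tau\}$, since probing uses $o(K)$ units.

During a contact, each spell with a full buffer ends at the next attempt, and refilling then takes time at least $\tau-o(1)$. So overflow loses only $o(K)$ units. If the contact starts at limiting level $x$, its $k$th update occurs at offset $(k-x)^+\tau+o(1)$, as long as this offset lies inside the contact. The level at its end converges to the fractional part of $x+T/\tau$, provided that $x+T/\tau$ is not an integer.

Since the period lengths have densities, this proviso holds almost surely, and time $0$ is almost surely not a limiting update time. Thus $\Delta(0)$ converges in probability to the age of the stationary fluid source.

For uniform integrability, fix $t_0>0$ with $\mathbb P(T>t_0)>0$. Consider an off period longer than $2\tau$ followed by a contact longer than $t_0$. For large $K$, with conditional probability at least $1/2$, the former contains $N$ arrivals and the latter contains an arrival followed by an attempt. This forces an update. Given the link, these events are independent over such pairs. Hence $\mathbb E[\Delta(0)^2]$ is bounded, and the means converge.

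*The fluid average.* Begin a cycle at each contact that starts with $x\ge1$. Let $1-d/\tau$ be the level after the initial update. The level returns to one at offsets $d,d+\tau,\dots$, and each return before $J=J(d)$ produces an update.

At $J$ the link is off. It stays off for an independent exponential time $X$, after which the next cycle begins at level $\min\{b,1+X/\tau\}$. The next value of $d$ is therefore $\tau-U_b$.

The cycle has length $J+X$. The age at $J$ is $d$ if $J=d$, and is $\tau$ otherwise. The area under the age curve is

$$\frac{d^2}2+\frac{\tau(J-d)}2+\left(\tau-(\tau-d)\mathbf 1\{J=d\}\right)X+\frac{X^2}2.$$

The mean area and length are thus $C(d)$ and $L(d)$. They are bounded in $d$, because every off period longer than $\tau$ contains one of the times $d+k\tau$. After the first cycle, the cycles form a stationary one-dependent sequence. The law of large numbers gives (13). ∎

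## Appendix E: Proof of Theorem 3

*Part 1.* The ratio (13) associated with a mixture of laws of $U$ is a weighted mean of the individual ratios. Each weight is proportional to the mixing probability times the mean of $L(\tau-U)$. Note that $L$ is bounded above and is at least $1/\lambda$.

For $0\le u<\tau$,

$$\mathbb P(U_\infty>u)=\frac{e^{-\lambda u}-e^{-\lambda\tau}}{1-e^{-\lambda\tau}}=e^{-\lambda u}\cdot\frac{1-e^{-\lambda(\tau-u)}}{1-e^{-\lambda\tau}}.$$

The last factor is the survival function of a variable $\Theta$ with positive density on $(0,\tau)$. Taking $\Theta$ independent of $X$, we see that $U_\infty$ has the law of $\min\{\Theta,X\}=U_{1+\Theta/\tau}$. Hence $\Phi(\infty)$ is a weighted mean of $\Phi$ on $(1,2)$, with an everywhere positive weight.

Now let $1\le b<2$ and $n\ge1$. Given $X\ge n\tau$, the variable $U_{b+n}$ has the law of $U_b$, by memorylessness. Given $X<n\tau$, it has the law of $U_\infty$. This proves (14), with

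$$c_n(b)=\frac{e^{-n\lambda\tau}\mathbb E[L(\tau-U_b)]}{e^{-n\lambda\tau}\mathbb E[L(\tau-U_b)]+(1-e^{-n\lambda\tau})\mathbb E[L(\tau-U_\infty)]}.$$

These coefficients are bounded away from one, uniformly in $b$ and $n$.

*Part 2.* We first describe the regularity of $j$. For $0\le y\le\tau$, let $\psi(y)$ be the mean of the first off time among $y,y+\tau,\dots$, given that the link is off at time $0$. Conditioning on the first link transition gives

$$j(d)=\mathbb E[T]+\mathbb E[\psi((d-T)\bmod\tau)],$$

$$\psi(y)=ye^{-\lambda y}+\int_0^y\lambda e^{-\lambda(y-v)}\left(y-v+j(v)\right)dv.$$

Since $j$ is bounded, $\psi$ is Lipschitz, with $\psi(0)=0$ and $\psi(\tau)>0$. Since $T$ has a density, $j$ and $q$ are continuous. Hence $\Phi$ is continuous on $[1,2)$.

Write $\psi(y)=\psi_0(y)+\psi(\tau)y/\tau$. Then $\psi_0$ extends to a Lipschitz function of period $\tau$. By dominated convergence, $d\mapsto\mathbb E[\psi_0(d-T)]$ is differentiable everywhere, so its symmetric second difference with step $\eta$ is $o(\eta)$. Evaluating the remaining sawtooth term directly, we obtain, as $\eta\downarrow0$,

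$$2j(\tau)-j(\eta)-j(\tau-\eta)=\psi(\tau)\left[\mathbb P(T\bmod\tau<\eta)-\mathbb P(T\bmod\tau>\tau-\eta)\right]+o(\eta).$$

The orbital density vanishes at $0$ and is continuous on $[0,T_{\max})$. So each multiple of $\tau$ in $[0,T_{\max})$ contributes $o(\eta)$ to the bracket. A multiple at or above $T_{\max}$ contributes a nonpositive amount. Therefore

$$\limsup_{\eta\downarrow0}\frac{2j(\tau)-j(\eta)-j(\tau-\eta)}\eta\le0.\tag{24}$$

Suppose now that $\Phi$ equals a constant $c$ on $[1,2)$. By (12), $c=C(\tau)/L(\tau)>\tau/2$. Put $y(s)=e^{-\lambda s}(C(\tau-s)-cL(\tau-s))$. Then (13), at $b=1+s/\tau$, reads

$$y(s)+\lambda\int_0^sy(v)\,dv=0,\qquad0\le s<\tau.$$

This forces $y\equiv0$, so $C=cL$ on $(0,\tau]$. Comparing this identity at $d$ and at $\tau$ gives

$$\frac{d(\tau-d)}2+\frac{(\tau-d)q(d)}\lambda=\left(c-\frac\tau2\right)(j(\tau)-j(d)).$$

Add the cases $d=\eta$ and $d=\tau-\eta$, and drop the nonnegative terms containing $q$. We obtain

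$$\eta(\tau-\eta)\le\left(c-\frac\tau2\right)\left(2j(\tau)-j(\eta)-j(\tau-\eta)\right),$$

which contradicts (24).

Thus $\Phi$ is continuous and nonconstant on $[1,2)$. It therefore takes values strictly on both sides of its weighted mean $\Phi(\infty)$. By (14), the same holds on every $[n,n+1)$.

Finally, let $\Phi_*=\inf_{1<b<2}\Phi(b)<\Phi(\infty)$ and $\bar c=\sup_{n,b}c_n(b)<1$. By (14),

$$\inf_{b\ge2}\Phi(b)\ge\Phi(\infty)-\bar c\,(\Phi(\infty)-\Phi_*)>\Phi_*.$$

Any $b^*\in(1,2)$ with $\Phi(b^*)$ close enough to $\Phi_*$ has the required property. ∎
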